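\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\Pr}{\mathsf{Pr}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title[A large dam with unobserved level]{Optimal control of a large dam when only the damage is observed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Abramov's model of a dam of large capacity $L$, the outflow depends only on whether the dam is empty, normal or flooded, and the optimal damage probabilities have order $1/L$. We find how much can be gained if the same information is used in an arbitrary way. The input is compound Poisson, with batches of bounded mean excess. The least total damage probability then has order $1/L^2$. On this scale the logarithmic mean of the frequencies of droughts and floods is asymptotically at least $2\sigma^2/L^2$, where $\sigma^2$ is the variance rate of the input, and every point of this curve is attained. The proof rests on a sharp inequality for the exit of Brownian motion from a moving strip. If water costs more than its least price exactly in the lowest fraction $w$ of the dam, and $1/(k+1)<w<1/k$, then the least excess cost has the order of the $k$ times iterated logarithm of $L$, divided by $L$.
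\end{abstract}
\maketitle

\section{Introduction}\label{Intro}

Consider a dam whose water level $L_t$ is a nonnegative integer, with $L_0=0$. Its state is \textit{normal} if $1\le L_t\le L$. There are two kinds of damage: a \textit{drought}, when $L_t=0$, and a \textit{flood}, when $L_t>L$. The inflow $A(t)$ is a compound Poisson process with arrival rate $\lambda$ and batch size $\varsigma\in\{1,2,\ldots\}$. Put
$$
m=\lambda\E\varsigma,\qquad \sigma^2=\lambda\E\varsigma^2 .
$$
Let $\beta_*$ and $\beta^*$ be the infimum and the supremum of the mean excess $\E\{\varsigma-i\mid\varsigma>i\}$ over the integers $i\ge0$ with $\Pr\{\varsigma>i\}>0$. We assume throughout that $\beta^*<\infty$, which implies $\sigma^2<\infty$. This holds for all bounded batches. For geometric batches, among which we count the ordinary Poisson case $\varsigma\equiv1$, we have $\beta_*=\beta^*=\E\varsigma$.

Nothing leaves the dam during a drought. From the beginning of a flood to its end, units leave at independent intervals with a given distribution $B_2$ of mean $1/\mu_2>0$, where $\rho_2=m/\mu_2<1$. In the normal state the outflow is chosen by an operator, who seeks to minimize
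\begin{equation}\label{J}
J=j_1Lp_1+j_2Lp_2+\sum_{i=1}^Lc_iq_i .
\end{equation}
Here $p_1$, $p_2$ and $q_i$ are the long-run fractions of time spent in drought, in flood and at level $i$, and $j_1,j_2>0$. The water costs are $c_i=c(i/L)$, where $c$ is a positive non-increasing function on $[0,1]$. We write $\underline c=c(1)$, and denote by $n_1$ and $n_2$ the long-run numbers of droughts and floods per unit time.

This problem is due to Abramov. He studied it in \cite{A07} for Poisson input without water costs, and in \cite{A09} and the later version \cite{A18} for compound Poisson input with water costs. In these papers the intervals between normal releases are independent with one distribution $B_1$, and the control is the corresponding load $\rho_1$. The optimal load is $1+O(1/L)$, the optimal $p_1$ and $p_2$ have order $1/L$, and $J-\underline c$ tends to a positive limit. (There $B_2$ takes over only when the current interval is complete, and $p_2$ is the fraction of time for which $B_2$ is in force. For $p_1$ and $p_2$ this amounts to our convention with $L+1$ in place of $L$, an interrupted interval being resumed after the flood.)

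Such a rule needs no measurement of the level, since it is enough to know which of the three states the dam is in. But it does not use this knowledge in full, because it forgets when the last damage occurred and of which kind it was. We therefore consider all rules that receive no further information during a normal period. A \textit{blind rule} chooses, at the beginning of each normal period, a \textit{timetable} $D$, that is, a non-decreasing right-continuous function from $[0,\infty)$ to $\{0,1,\ldots\}$. The choice may be random and may depend on the whole past, but not on the future inflow. If the period begins at level $x$, and time and inflow are counted from its beginning, then the level is $x+A(t)-D(t)$ until this quantity leaves $\{1,\ldots,L\}$. A release that would make the level negative just empties the dam.

The long-run quantities above are limits of expected time averages. If these limits do not exist for some rule, we take any sequence of times along which they do. Let $J^*(L)$ be the infimum of $J$ over all blind rules. Two questions are studied.

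\smallskip
$\bullet$ How rare can a blind rule make droughts and floods?

$\bullet$ How does $J^*(L)$ depend on the water costs?
\smallskip

Let $\Lambda(x,y)=\int_0^1x^{1-s}y^s\dd s$ be the logarithmic mean, which equals $(y-x)/\log(y/x)$ for distinct positive $x,y$. Let $\log_k$ be the $k$ times iterated logarithm. The answers are as follows.

(i) If $L^2n_1$ and $L^2n_2$ are bounded, then
\begin{equation}\label{main}
\liminf_{L\to\infty}L^2\Lambda(n_1,n_2)\ge2\sigma^2 .
\end{equation}
Every point of the curve $\Lambda=2\sigma^2$ is the limit of $L^2(n_1,n_2)$ for an explicit rule (Theorems \ref{lower} and \ref{upper}). After a flood this rule releases at once a number of units that grows arbitrarily slowly with $L$. The order $L^{-2}$ is attained even with release rates at most $\mu_2$.

(ii) For constant water costs, $J^*(L)-\underline c$ has exact order $1/L$. For geometric batches we find the constant and an asymptotically optimal rule (Theorem \ref{const}).

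(iii) Let $w=\inf\{x:c(x)=\underline c\}$. If $\frac1{k+1}<w<\frac1k$ for an integer $k\ge1$, then $J^*(L)-\underline c$ has exact order $(\log_kL)/L$. For every $c$ that is continuous at $1$, we have $J^*(L)\to\underline c$ (Theorem \ref{costs}). We do not determine the rate at the values $w=1/k$, which include linear costs ($w=1$).

\smallskip
The main difficulty is that the lower bounds must hold for every timetable. For \eqref{main} we prove the following inequality (Theorem \ref{strip}). If Brownian motion plus a nonrandom function leaves an interval of length $\ell$ at time $\tau$, through its two ends with probabilities $\pi_1$ and $\pi_2$, then
\begin{equation}\label{key}
\E\tau\le\frac{\ell^2}{2}\Lambda(\pi_1,\pi_2).
\end{equation}
The closest earlier bound known to us is $\E\tau\le\ell^2/4$, which follows from Anderson's inequality \cite{And} and agrees with \eqref{key} only when $\pi_1=\pi_2$. Constant drifts have been compared with one another by Pek\"oz and Righter \cite{PR} and by Geng and Markowsky \cite{GM}. Our proof borrows two ideas: the comparison of integrals of solutions, as in parabolic symmetrization \cite{Ban}, and the two-point maximum principle, as in \cite{AC}. The additional ingredient is an exponential weight suited to unequal boundary values.

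Rules with memory of the last boundary reached are classical when the level is observed. Examples are the return-point rule of Miller and Orr \cite{MO} and the two-stage release rule of Faddy \cite{Fad}; see \cite{CWY} for recent work on joint drift and impulse control. The return to the interior in our rule comes from this literature. An inventory whose level is seen only at zero was studied by Bensoussan, \c{C}akany{\i}ld{\i}r{\i}m and Sethi \cite{BCS}, who obtained existence and approximation results for discounted costs.

Section \ref{Method} reduces the problem to single normal periods. Section \ref{Strip} proves \eqref{key}. Section \ref{Freq} treats the frequencies $n_1$ and $n_2$, and Section \ref{Low} the time spent at low levels. The control problem is solved in Section \ref{Solution}, and Section \ref{Example} gives an example.

\section{Methodology of analysis}\label{Method}

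\subsection{Damage periods and their characteristics}

\begin{lem}\label{pn}
For every blind rule, $p_1=n_1/\lambda$ and $\beta_*n_2\le(\mu_2-m)p_2\le\beta^*n_2$.
\end{lem}

\begin{proof}
A drought ends at the next arrival, which gives the first relation. A flood beginning at level $L+i$ consists of $i$ busy periods, each started by one customer, of the $M^X/GI/1$ queue with service distribution $B_2$. Its mean length is $i/(\mu_2-m)$. Given the level found by an arrival, and given that this arrival causes a flood, the mean of $i$ lies in $[\beta_*,\beta^*]$. This gives the required bounds for the mean total length of the floods that begin in $[0,t]$.

At most one of these floods lasts beyond $t$. For every $y>0$, the mean of its remaining length is at most $y+\lambda t\E(\Theta-y)^+$, where $\Theta$ is a busy period started by a whole batch. Hence this mean is $o(t)$.
\end{proof}

\subsection{Normal periods and the scaled inflow}

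Introduce the \textit{scaled time} $s=\sigma^2t/L^2$ and the process $W_L(s)=(A(t)-mt)/L$, which has variance $s$. By the functional central limit theorem, $W_L$ converges in distribution to a standard Brownian motion $W$.

Take as the origin the beginning of a normal period, or a fixed moment at which the state is normal, and condition on the past and on the timetable. Then the level divided by $L$ equals
\begin{equation}\label{X}
X(s)=f(s)+W_L(s)
\end{equation}
until the first time $\tau$ at which $X$ leaves $(0,1]$. Here $f$ is \textit{nonrandom} and c\`adl\`ag.

For large $L$, the variable $W_L(1)$ lies in any given interval of length $1$ with probability at most $1/2$. So, uniformly in $f$,
\begin{equation}\label{tail}
\Pr\{\tau>n\}\le2^{-n},\qquad n=1,2,\ldots
\end{equation}
We also have, for $s,y>0$,
\begin{equation}\label{dev}
\Pr\Big\{\sup_{[0,s]}|W_L|\ge y\Big\}\le\frac{s}{y^2},\qquad
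\Pr\{W_L(s)\le-y\}\le\e^{-y^2/(2s)} .
\end{equation}
The first bound is Kolmogorov's inequality. The second follows from $\E\e^{-\alpha W_L(s)}\le\e^{\alpha^2s/2}$ for $\alpha>0$, which holds because $\e^{-x}-1+x\le x^2/2$ for $x\ge0$. Next, the ballot theorem of Tak\'acs \cite{Tak} gives
\begin{equation}\label{ballot}
\Pr\{A(t)\le\mu_2t\text{ for all }t\ge0\}=1-\rho_2 .
\end{equation}
The last tool is a standard chaining estimate.

\begin{lem}\label{tube}
For each $\epsilon\in(0,1)$ there is $C_0>0$ such that the following holds for all large $L$. If $L^{-1/2}\le S\le1$, and $g$ has Lipschitz constant at most $4/S$ with $g(0)=0$, then
$$
\Pr\Big\{\sup_{[0,S]}|W_L-g|\le\epsilon\Big\}\ge\e^{-C_0/S}.
$$
\end{lem}

\begin{proof}
Put $Q=36/\epsilon^2$, and cut $[0,S]$ into $\lceil Q/S\rceil$ blocks of equal length $h$. Then $S^2/(Q+1)\le h\le S^2/Q$, and $g$ varies by at most $\sqrt h$ on a block. Call a block good if $W_L$ stays within $4\sqrt h$ of its value at the left end, and $|W_L-g|\le\sqrt h$ at the right end.

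If the earlier blocks are good, the last condition asks the increment of $W_L$ to lie in an interval of length $2\sqrt h$ inside $[-3\sqrt h,3\sqrt h]$. That interval contains one of the six intervals $[i\sqrt h,(i+1)\sqrt h]$, $-3\le i\le2$. The real length of a block is at least $L/((Q+1)\sigma^2)$. So, by the functional central limit theorem, for large $L$ the block is good with conditional probability at least an absolute positive constant. If all blocks are good, then $|W_L-g|\le6\sqrt h\le\epsilon$.
\end{proof}

\section{Exit of Brownian motion from a moving strip}\label{Strip}

\subsection{Preliminaries}

The function
$$
\phi(u)=\int_0^1(1-s)\e^{us}\dd s=\frac{\e^u-1-u}{u^2}
$$
increases strictly from $0$ to $\infty$ on the real line. By the inequality between weighted arithmetic and geometric means, $x^{1-s}y^s\le(1-s)x\e^{us}+sy\e^{-u(1-s)}$. Integration over $s$ gives
\begin{equation}\label{dual}
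\Lambda(x,y)=\inf_{u\in\mathbb R}\,[x\phi(u)+y\phi(-u)],\qquad x,y\ge0 .
\end{equation}
For $x,y>0$ the infimum is attained exactly when $y=x\e^u$, and for $xy=0$ both sides vanish.

Fix $\theta\in\mathbb R$ and put $V(z)=2z^2\phi(-2\theta z)$. Then $V(0)=V'(0)=0$ and $V''(z)=2\e^{-2\theta z}$. Thus $V$ is convex and nonnegative, and
\begin{equation}\label{V}
\tfrac12V''+\theta V'=1,\qquad \int_{-y}^y\e^{\theta z}V'(z)\dd z=0 .
\end{equation}
The integral vanishes because its integrand is $2\sinh(\theta z)/\theta$, or $2z$ if $\theta=0$.

In this section $X=f+W$, where $f$ is nonrandom and c\`adl\`ag. Given a closed interval of length $\ell$, let $\tau$ be the infimum of the times at which $X$ is outside it. This is finite almost surely, since the probability that $X(t)$ lies in the interval tends to $0$. Let $\pi_1$ and $\pi_2$ be the probabilities of exit downwards and upwards.

\subsection{The case of smooth motion}

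\begin{lem}\label{smooth}
Let the interval be $[-1,1]$, let $f$ be infinitely differentiable, and let $f'(t)=\theta$ for $t\ge T$. Then
\begin{equation}\label{linear}
\E\tau\le\pi_1V(-1)+\pi_2V(1).
\end{equation}
\end{lem}

\begin{proof}
We may assume $|f(0)|\le1$. Let $v$ be the solution on $[0,\infty)\times[-1,1]$ of
$$
v_t+\tfrac12v_{xx}+f'(t)v_x=1,\qquad v(t,\pm1)=V(\pm1),\qquad v(t,\cdot)=V\ \text{ for }t\ge T .
$$
The coefficients are smooth, and $V$ solves the equation for $t\ge T$, so all compatibility conditions hold. Hence $v$ exists and is smooth up to the boundary \cite[Ch.~IV, Theorem 5.2]{LSU}. By It\^o's formula, $v(0,f(0))=\E V(X(\tau))-\E\tau$. It is therefore enough to prove $v\ge0$.

On the triangle $\Delta=\{(r,y):y\ge0,\ |r|+y\le1\}$ define
$$
H(t,r,y)=\int_{-y}^yg(z)\dd z,\qquad g(z)=g(t,r,z)=\e^{\theta z}[v(t,r+z)-V(z)] .
$$
We show that $H\ge0$. Dividing by $2y$ and letting $y\downarrow0$ then gives $v\ge0$.

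Clearly $H=0$ for $y=0$. At $t=T$, convexity gives $V(r+z)-V(z)\ge rV'(z)$, so $H\ge0$ by \eqref{V}. The equations for $v$ and $V$ give
$g_t+\frac12g_{zz}+(f'-\theta)g_r-\frac12\theta^2g=0$. Since $H_{yy}=\int_{-y}^yg_{zz}\dd z$, it follows that
\begin{equation}\label{H}
H_t+\tfrac12H_{yy}+(f'-\theta)H_r-\tfrac12\theta^2H=0 .
\end{equation}
Next, $g_r=g_z-\theta g+\e^{\theta z}V'(z)$. Using \eqref{V} again, we obtain
$$
H_r=g(y)-g(-y)-\theta H,\qquad H_y=g(y)+g(-y).
$$
If $y+r=1$, then $g(y)=\e^{\theta y}[V(1)-V(y)]\ge0$. Likewise $g(-y)\ge0$ if $y-r=1$. Hence
\begin{equation}\label{sides}
H_y+H_r\ge-\theta H\ \text{ if }y+r=1,\qquad H_y-H_r\ge\theta H\ \text{ if }y-r=1 .
\end{equation}

Put $\alpha=|\theta|+1$ and $G=\e^{\alpha^2t-\alpha y}H$. Suppose that the minimum of $G$ over $[0,T]\times\Delta$ is negative. At a point of minimum, $t<T$ and $y>0$. If $y\pm r=1$ there, then \eqref{sides} gives
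$$
G_y\pm G_r\ge-(\alpha\pm\theta)G>0 .
$$
A small move of $(r,y)$ in the direction $(\mp1,-1)$ stays in $\Delta$ and decreases $G$, which is impossible. So $(r,y)$ is interior, and $G_r=G_y=0$, $G_{yy}\ge0$, $G_t\ge0$. But then \eqref{H} reads
$$
G_t+\tfrac12G_{yy}=\tfrac12(\alpha^2+\theta^2)G<0,
$$
a contradiction.
\end{proof}

\subsection{The general case}

\begin{thm}\label{strip}
For every nonrandom c\`adl\`ag $f$ and every closed interval of length $\ell$,
$$
\E\tau\le\frac{\ell^2}2\Lambda(\pi_1,\pi_2).
$$
Equality holds if $f$ is affine and $f(0)$ is the midpoint of the interval. Every value $\pi_2\in(0,1)$ occurs in this way.
\end{thm}

\begin{proof}
By scaling, take the interval $[-1,1]$. Since $V(\mp1)=2\phi(\pm2\theta)$, it is enough by \eqref{dual} to prove \eqref{linear} for each $\theta$.

For $h>0$ let $\tau_\pm(h)=\inf\{t:\pm X(t)>h\}\in[0,\infty]$. These times are non-decreasing and right-continuous in $h$. Since $X$ is right-continuous, $\tau_+(h)\ne\tau_-(h)$ almost surely. Call $h$ regular if both times are almost surely continuous at $h$. All but countably many $h$ are regular, because the functions $\E\e^{-\tau_\pm(h)}$ are monotone.

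Suppose first that $h=1$ is regular. Take a smooth probability density $\psi_n$ supported in $(0,1/n)$, and put
$$
f_n(t)=\int\big[f((t+r)\wedge n)+\theta(t+r-n)^+\big]\psi_n(r)\dd r .
$$
Lemma \ref{smooth} applies to $X_n=f_n+W$. If $X(t)>1$, then $X_n(t)>1$ for large $n$, by right-continuity. If $t<\tau_+(1)$, then $t<\tau_+(h)$ for some $h<1$. In that case the uniform continuity of $W$ on $[0,t+1]$ gives $\sup_{[0,t]}X_n\le h+o(1)$. So the upward passage time of $X_n$ converges almost surely to $\tau_+(1)$, and similarly downwards. The exit probabilities therefore converge, and Fatou's lemma gives \eqref{linear}. In general, apply this to the process $X(h^2t)/h$ and let $h\downarrow1$ through regular values.

If $f(t)=\theta t$ with $\theta\ne0$, optional stopping gives $\pi_2/\pi_1=\e^{2\theta}$ and $\theta\E\tau=\pi_2-\pi_1$. Thus $\E\tau=2\Lambda(\pi_1,\pi_2)$. For $\theta=0$ both sides equal $1$.
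\end{proof}

\section{Asymptotic theorems for the frequencies $n_1$ and $n_2$}\label{Freq}

\subsection{The lower bound}

We return to the process \eqref{X}, and write $\pi_1$ and $\pi_2$ for the probabilities that the period ends in a drought and in a flood. A normal period begins next to the boundary, where the side of exit is not captured by a Brownian approximation. For this reason we first let the process spread for a short time.

\begin{lem}\label{period}
Fix $u\in\mathbb R$, and put $a=\phi(u)$, $b=\phi(-u)$. There is a sequence $\epsilon_L\to0$ such that, for every initial level and every timetable,
$$
2\E\tau\le(1+\epsilon_L)(a\pi_1+b\pi_2).
$$
\end{lem}

\begin{proof}
Fix $\eta\in(0,1)$ and put $g(s)=f(\eta+s)-f(\eta)$. Let $T(z)$ and $P(z)$ be the mean exit time and the probability of upward exit for $z+g+W_L$ and the interval $(0,1]$. Let $\widetilde T(z)$ and $\widetilde P(z)$ be the same quantities for $Y=z+g+W$ and $[-\eta,1+\eta]$. Let $F(z)$ be the probability of upward exit for $Y$ and $[0,1]$. Comparison of paths shows that $F$ is non-decreasing and
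$$
F(z-\eta)\le\widetilde P(z)\le F(z+\eta).
$$

For fixed $S$, couple $W_L$ and $W$ so that $\sup_{[0,S]}|W_L-W|<\eta$ with probability tending to $1$. On this event, and up to time $S$, the process $Y$ cannot leave $[-\eta,1+\eta]$ before $z+g+W_L$ leaves $(0,1]$. If the latter leaves upwards before $S$, then $Y+\eta$ leaves $[0,1]$ upwards. If it leaves downwards before $S$, then $Y-\eta$ leaves $[0,1]$ downwards. Since $S$ is arbitrary, \eqref{tail} gives, uniformly in $z$ and $f$,
$$
T(z)\le\widetilde T(z)+o(1),\qquad F(z-\eta)-o(1)\le P(z)\le F(z+\eta)+o(1).
$$
By Theorem \ref{strip} and \eqref{dual}, $2\widetilde T\le(1+2\eta)^2[a(1-\widetilde P)+b\widetilde P]$. Therefore
$$
2T(z)\le a(1-P(z))+bP(z)+(a+b)\big[8\eta+F(z+\eta)-F(z-\eta)\big]+o(1).
$$

Substitute $z=X(\eta)$ and integrate over the event $\{\tau>\eta\}$. The measure $\dd F$ has mass at most $1$. So Fubini's theorem and the central limit theorem give
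$$
\E\big[F(X(\eta)+\eta)-F(X(\eta)-\eta)\big]\le\sup_y\Pr\{|W_L(\eta)-y|\le\eta\}\le\sqrt\eta+o(1).
$$
By the Markov property we conclude that, uniformly in $f$,
$$
2\E\tau\le2\eta+a\pi_1+b\pi_2+(a+b)(8\eta+\sqrt\eta)+o(1).
$$
As $\eta$ is arbitrary and $a\pi_1+b\pi_2\ge\min(a,b)>0$, the lemma follows.
\end{proof}

\begin{thm}\label{lower}
For every sequence of blind rules and every $u\in\mathbb R$,
$$
\liminf_{L\to\infty}L^2[\phi(u)n_1+\phi(-u)n_2]\ge2\sigma^2 .
$$
In particular, \eqref{main} holds whenever $L^2n_1$ and $L^2n_2$ are bounded.
\end{thm}

\begin{proof}
Apply Lemma \ref{period} conditionally to each normal period that begins in $[0,t]$, and sum. These periods cover the normal part of $[0,t]$. Each ends with the beginning of a drought or a flood, and at most one ends after $t$. Dividing by $t$ and passing to the limit, we get
$$
\frac{2\sigma^2}{L^2}(1-p_1-p_2)\le(1+\epsilon_L)[\phi(u)n_1+\phi(-u)n_2].
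$$
Along any subsequence on which $L^2(n_1+n_2)$ is bounded, $p_1+p_2\to0$ by Lemma \ref{pn}. This proves the first assertion. For the second, apply \eqref{dual} to each limit point of $L^2(n_1,n_2)$, and use the continuity and homogeneity of $\Lambda$.
\end{proof}

\subsection{A rule attaining the bound}

Fix $u\in\mathbb R$ and integers $d_L\to\infty$ with $d_L=o(L)$. Under the rule $\mathcal R_u$ a normal period has two phases. After a drought, the first phase lasts for the time $L/(2m)$, and nothing is released. After a flood, it lasts for the time $L/(2(\mu_2-m))$, and $D(t)=d_L+\lfloor\mu_2t\rfloor$. In the second phase single units are released at equal intervals, at the rate $m-u\sigma^2/L$, until the next damage. Below, $u/(\e^u-1)$ means $1$ when $u=0$.

\begin{thm}\label{upper}
Under the rule $\mathcal R_u$,
$$
\lim_{L\to\infty}L^2n_1=\frac{2\sigma^2u}{\e^u-1},\qquad
\lim_{L\to\infty}L^2n_2=\frac{2\sigma^2u\e^u}{\e^u-1}.
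$$
As $u$ varies, these limits run through the whole curve $\Lambda=2\sigma^2$.
\end{thm}

\begin{proof}
With probability tending to $1$, the first phase passes without damage and ends at the level $L/2+o(L)$. This follows from the law of large numbers, together with the almost sure finiteness of $\sup_t(A(t)-\mu_2t)$.

In the second phase the scaled level converges in distribution to $\frac12+us+W(s)$. The time and the side of exit are almost surely continuous functionals of this process, and \eqref{tail} gives uniform integrability. So the exit probabilities tend to $\pi_1$ and $\pi_2$ with $\pi_2/\pi_1=\e^u$, and $\E\tau\to\frac12\Lambda(\pi_1,\pi_2)$ by Theorem \ref{strip}.

The beginnings of droughts and the ends of floods form a Markov renewal process with two types. Both rows of its transition matrix tend to $(\pi_1,\pi_2)$. Droughts and floods have bounded mean lengths, so both mean holding times are asymptotic to $L^2\Lambda(\pi_1,\pi_2)/(2\sigma^2)$. Hence $L^2n_i\to2\sigma^2\pi_i/\Lambda(\pi_1,\pi_2)$ for $i=1,2$, which gives both assertions.
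\end{proof}

If we take $d_L=0$ instead, then for large $L$ the release rate never exceeds $\mu_2$. By \eqref{ballot}, the first phase after a flood now succeeds with probability tending to $1-\rho_2$. Both mean holding times still have order $L^2$, so $n_1+n_2=O(L^{-2})$.

\section{Asymptotic theorems for the time spent at low levels}\label{Low}

Fix $w\in(0,1)$. Define the \textit{loss} in an interval of real time as $L$ times the number of droughts and floods that begin in it, plus the time in it for which $L_t\le wL$. The long-run loss per unit time is
$$
\Gamma(w)=L(n_1+n_2)+p_1+\sum_{1\le i\le wL}q_i .
$$

The reason for the iterated logarithms is that the bottom of the dam can serve as a measuring device. A large release that does not empty the dam shows that the level had not drifted far down. Such a test is free if the level stays above $wL$, and this can be made likely by a deeper and much rarer test. The number of tests that can be stacked in this way depends on how many times $w$ fits into $1$.

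\subsection{The case $w>1/(k+1)$}

\begin{thm}\label{lowA}
Let $k\ge1$ and $\frac1{k+1}<w<1$. There is $\gamma>0$ such that $\Gamma(w)\ge\gamma(\log_kL)/L$ for all large $L$ and every blind rule.
\end{thm}

\begin{proof}
Choose $\omega$ and $\eta>0$ such that
$$
2\eta<\omega,\qquad\omega+3\eta<w,\qquad(k+1)\omega>1+\eta .
$$
Put $\epsilon=\eta/(k+2)$, take $C_0$ from Lemma \ref{tube}, and let $M=(k+1)C_0+1$. Define $s_{k+1},\ldots,s_1$ by
$$
s_{k+1}=L^{-1/2},\qquad \e^{-M/s_j}=s_{j+1},\quad1\le j\le k .
$$
Then $1/s_1$ has order $\log_kL$, and $s_{j+1}/s_j\to0$. Let $L$ be large.

Call a moment a \textit{visit} if the level is then at most $(\omega+2\eta)L$. By Markov's inequality, the inflow in the next $\eta L/(2m)$ units of real time is at most $\eta L$ with probability at least $1/2$. So, given a visit at a fixed moment, the mean loss in that time is at least $\eta L/(4m)$, whatever the operator does.

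Condition on the past at a fixed moment at which the state is normal, and use the representation \eqref{X}. We claim that the mean loss in the next $2s_1$ units of scaled time is at least $\gamma_0L$, where $\gamma_0=\min\{1/2,\eta/(16m)\}$.

\textit{Step 1: two easy cases.} The claim is clear if $\Pr\{\tau\le s_1\}\ge1/2$. Assume the contrary, and put $I_1=[0,s_1]$. By \eqref{dev}, the event $\{\tau>s_1,\ \sup_{I_1}|W_L|\le\epsilon\}$ has probability at least $1/4$. In particular, $f\le1+\epsilon$ on $I_1$. If $f(s)<\omega$ for some $s\in I_1$, then $s$ is a visit on this event, and the claim follows. So assume that $f\ge\omega$ on $I_1$.

\textit{Step 2: nested intervals.} Suppose that $I_j$ is a closed interval of length $s_j$ on which $f\ge j\omega$. If its second half contains a closed interval of length $s_{j+1}$ on which $f\ge(j+1)\omega$, call that interval $I_{j+1}$. Since $(k+1)\omega>1+\epsilon$, the construction stops at some $j\le k$. Then the second half of $I_j$ contains $N=\lfloor s_j/(4s_{j+1})\rfloor$ points, at mutual distances at least $s_{j+1}$, at which $f<(j+1)\omega$. We construct an event on which all these points are visits.

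\textit{Step 3: leaving the upper level.} Let $\zeta$ be the first time at which $W_L\le-\eta$. There are no negative jumps, so $W_L(\zeta)=-\eta$. Lemma \ref{tube} with $g(s)=-4s/s_1$ gives $\Pr\{\zeta\le s_1/4\}\ge\e^{-C_0/s_1}$. Also $\Pr\{\sup_{I_1}X\le1\}\ge1/2$. Both events are preserved when arrivals are deleted. By the Harris inequality for Poisson processes \cite[Theorem 20.4]{LP}, two such events are nonnegatively correlated. Hence the event
$$
E_0=\{\zeta\le s_1/4,\ X\le1\text{ on }[0,\zeta]\}
$$
has probability at least $\frac12\e^{-C_0/s_1}$. On $E_0$ there is no damage up to time $\zeta$, since $X\ge\omega-\eta>0$ there.

\textit{Step 4: descent.} On $E_0$ define a continuous non-increasing function $g$ on $[\zeta,\max I_j]$ as follows. It goes linearly from $-\eta$ at time $\zeta$ to $\eta-\omega$ at time $s_1/2$. It falls linearly by $\omega$ over the first half of each of $I_2,\ldots,I_j$. Elsewhere it is constant.

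The left ends of $I_2,\ldots,I_j$ cut the domain of $g$ into $j$ pieces. The $i$th piece lies in $I_i$. On it, $g$ has Lipschitz constant at most $4/s_i$, and $\eta-i\omega\le g\le-\eta$. Apply the strong Markov property, and Lemma \ref{tube} to the increments on each piece. The event $E$ that $E_0$ occurs and $|W_L-g|\le k\epsilon$ on $[\zeta,\max I_j]$ then satisfies
$$
\Pr\{E\}\ge\tfrac12\e^{-C_0/s_1}\prod_{i=1}^j\e^{-C_0/s_i}\ge\tfrac12\e^{-(M-1)/s_j}.
$$
On $E$ we have $0<\eta-k\epsilon\le X\le1+\epsilon-\eta+k\epsilon<1$ on every piece, so no damage occurs. At each of the $N$ points,
$$
X<(j+1)\omega+(\eta-j\omega)+k\epsilon<\omega+2\eta .
$$
Thus the mean number of visits among these points is at least
$$
N\Pr\{E\}\ge\frac{s_j}{16}\e^{1/s_j}\ge1 .
$$
The intervals of real length $\eta L/(2m)$ that follow the points have scaled length $O(1/L)$. So they are disjoint and lie in $[0,2s_1]$. This proves the claim.

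Averaging the claim over the initial moment gives
$$
\frac{2s_1L^2}{\sigma^2}\,\Gamma(w)\ge\gamma_0L(1-p_1-p_2).
$$
If $p_1+p_2\le1/2$, this is the required bound. Otherwise $\Gamma(w)$ is at least a constant times $L$, by Lemma \ref{pn}.
\end{proof}

\subsection{The case $w<1/k$}

\begin{thm}\label{lowB}
Let $k\ge1$ and $0<w<\frac1k$. There are blind rules, with release rates at most $\mu_2$, for which $\Gamma(w)=O((\log_kL)/L)$.
\end{thm}

\begin{proof}
Choose $\omega\in(w,1/k)$ and put $\epsilon=\omega-w$. This time let
$$
s_{k+1}=1/L,\qquad\e^{-\epsilon^2/(2s_j)}=s_{j+1},\quad1\le j\le k .
$$
Again $1/s_1$ has order $\log_kL$, and $s_{j+1}/s_j\to0$. Put $m_0=\min(m,\mu_2-m)$ and $\kappa=m_0L/\sigma^2$, and define the planned level
$$
g(s)=\min\Big\{k\omega,\ \frac{mLs}{\sigma^2},\ \kappa(s_1-s),\ \min_{1\le j<k}\big[j\omega+\kappa\operatorname{dist}(s,s_{j+1}\mathbb Z)\big]\Big\}.
$$
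The last entry is absent if $k=1$. After a drought use the timetable
$$
D(t)=\big\lfloor mt-Lg(\sigma^2t/L^2)\big\rfloor .
$$
The function under the integer part vanishes at $0$, and its slope lies in $[0,\mu_2]$. After a flood use $D(t)=\lfloor\mu_2t\rfloor$. The beginnings of droughts are regeneration points. It is enough to show that a cycle has mean length at least a constant times $s_1L^2$, and mean loss $O(L)$.

Let $\varsigma_1$ be the batch that ends the drought, and put $Z=\varsigma_1/L+W_L$. In the normal period that follows, the scaled level satisfies
\begin{equation}\label{plan}
0\le X-g-Z<1/L .
\end{equation}
Nothing is released until $g$ reaches $\omega$, and from then until time $s_1/2$ we have $\omega\le g\le k\omega<1$. By \eqref{dev}, $\Pr\{\tau>s_1/2\}\to1$. This gives the bound on the mean length.

For $0\le j\le k$ let $U_j=\{s\in[0,s_1):j\omega\le g(s)<(j+1)\omega\}$. These sets cover $[0,s_1)$. If $j<k$, every point of $U_j$ is within $1/\kappa$ of a multiple of one of $s_1,\ldots,s_{j+1}$. So the Lebesgue measure of $U_j$ satisfies
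\begin{equation}\label{U}
|U_j|=O\Big(\frac{s_1}{Ls_{j+1}}\Big),
\end{equation}
and this also holds trivially for $j=k$.

Let $s\in U_j$ with $j\ge1$, and let $s'$ be the largest multiple of $s_j$ not exceeding $s$. Then $g(s')\le(j-1)\omega$. If $\tau>s$, then $X(s')\ge1/L$, so $Z(s')>-(j-1)\omega$ by \eqref{plan}. If moreover $X(s)\le w$, then $Z(s)\le w-j\omega$, and therefore $Z(s)-Z(s')<-\epsilon$. By \eqref{dev},
$$
\Pr\{\tau>s,\ X(s)\le w\}\le\e^{-\epsilon^2/(2s_j)}=s_{j+1}.
$$
Together with \eqref{U}, this shows that the mean scaled time spent at levels at most $wL$ before $\tau\wedge s_1$ is $O(1/L)$. In real time this is $O(L)$.

After time $s_1$ the release rate is $m+m_0$, so the rest of the period has mean real length $O(L)$ by Wald's identity. A normal period that follows a flood also has mean length $O(L)$. By \eqref{ballot}, it ends in a drought with probability at least $1-\rho_2$. Hence the mean number of floods in a cycle is bounded, and the mean loss in a cycle is $O(L)$.
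\end{proof}

\section{A solution to the control problem and its properties}\label{Solution}

By \eqref{J},
\begin{equation}\label{excess}
J-\underline c=(j_1L-\underline c)p_1+(j_2L-\underline c)p_2+\sum_{i=1}^L(c_i-\underline c)q_i .
\end{equation}
For $a,b>0$ put
$$
K(a,b)=\inf_{u\in\mathbb R}\frac{u(a+b\e^u)}{\e^u-1}.
$$
The ratio $\phi(u)/\phi(-u)$ increases strictly from $0$ to $\infty$. So it takes the value $a/b$ at exactly one point $u_0=u_0(a,b)$, which has the sign of $a-b$.

\begin{lem}\label{K}
The infimum defining $K(a,b)$ is attained at $u_0$ and nowhere else. Moreover,
$$
\lim_{L\to\infty}L^2\inf(an_1+bn_2)=2\sigma^2K(a,b),
$$
where the infimum is over blind rules, and the rule $\mathcal R_{u_0}$ attains this limit.
\end{lem}

\begin{proof}
We have $(a,b)=K_0(\phi(u_0),\phi(-u_0))$ for some $K_0>0$. If $x=u/(\e^u-1)$ and $y=x\e^u$, then $\Lambda(x,y)=1$. So \eqref{dual} gives $ax+by\ge K_0$, with equality exactly when $u=u_0$. Thus $K(a,b)=K_0$. Now apply Theorems \ref{lower} and \ref{upper} with $u=u_0$.
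\end{proof}

\begin{thm}\label{const}
Let $c$ be constant, and put $a=j_1/\lambda$, $b=j_2/(\mu_2-m)$. Then every limit point of $L(J^*(L)-\underline c)$ lies between $2\sigma^2K(a,b\beta_*)$ and $2\sigma^2K(a,b\beta^*)$.

If the batches are geometric, and in particular for ordinary Poisson input, then
$$
\lim_{L\to\infty}L\big(J^*(L)-\underline c\big)=2\,\E\varsigma^2\,K\Big(j_1,\ j_2\frac{\rho_2}{1-\rho_2}\Big).
$$
In this case $\mathcal R_u$ attains the limit if and only if $u=u_0\big(j_1,j_2\frac{\rho_2}{1-\rho_2}\big)$.
\end{thm}

\begin{proof}
By \eqref{excess} and Lemma \ref{pn}, uniformly over blind rules,
$$
(1-o(1))(an_1+b\beta_*n_2)\le\frac{J-\underline c}L\le an_1+b\beta^*n_2 .
$$
Lemma \ref{K} gives the first assertion. For geometric batches, $\lambda b\beta_*=\lambda b\beta^*=j_2\rho_2/(1-\rho_2)$, and $K$ is homogeneous of degree one. This gives the limit. The last assertion follows from Theorem \ref{upper} and the uniqueness in Lemma \ref{K}.
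\end{proof}

Thus, for geometric batches, the load in the second phase of the optimal rule is greater than, equal to or less than $1$ according as $j_1$ is greater than, equal to or less than $j_2\rho_2/(1-\rho_2)$. These are the three cases found in \cite{A07}. They persist in the class of all blind rules, although the optimal damage cost is smaller by a factor of order $L$.

\begin{thm}\label{costs}
Let $w=\inf\{x:c(x)=\underline c\}$. If $\frac1{k+1}<w<\frac1k$ for an integer $k\ge1$, then there are constants $\gamma_1,\gamma_2>0$ such that, for all large $L$,
$$
\gamma_1\frac{\log_kL}L\le J^*(L)-\underline c\le\gamma_2\frac{\log_kL}L .
$$
For any $w$, if $c$ is continuous at $1$, then $J^*(L)\to\underline c$.
\end{thm}

\begin{proof}
Take $w'\in(\frac1{k+1},w)$, so that $c(w')>\underline c$. By \eqref{excess} and Lemma \ref{pn}, $J-\underline c$ is at least a positive constant times $\Gamma(w')$ for large $L$. It is also at most a constant times $\Gamma(w)$, because $c_i=\underline c$ for $i>wL$. Theorems \ref{lowA} and \ref{lowB} give the two bounds.

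For any $x\in(0,1)$ and large $L$, we have $\underline c\le J\le c(x)+O(\Gamma(x))$. Theorem \ref{lowB} with $k=1$ gives $\limsup J^*(L)\le c(x)$, and we let $x\uparrow1$.
\end{proof}

\section{Example of two tariffs}\label{Example}

Let the input be ordinary Poisson, and take $j_1=j_2=1$ and $\rho_2=\frac12$. Let $c_i=2$ for $i\le wL$ and $c_i=1$ for $i>wL$, so that $\underline c=1$.

Among the rules of \cite{A07,A09}, the damage cost alone is asymptotically least for $\rho_1=1$ and equal intervals between releases, and it then tends to $1$. So for those rules $J-1$ does not tend to $0$, whatever the value of $w$.

For blind rules and $w=0$, Theorem \ref{const} applies with $u_0=0$ and $K(1,1)=2$. It is then asymptotically optimal to return to the middle of the dam after each damage, and from there to release at the mean rate of inflow. The other rows of Table \ref{tab} follow from Theorem \ref{costs}.

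\begin{table}[ht]
\begin{center}
\begin{tabular}{c|c}\hline
Height $w$ of the expensive zone & $J^*(L)-1$\\ \hline
$0$ & asymptotic to $4/L$\\
$0.3$ & of order $(\log\log\log L)/L$\\
$0.4$ & of order $(\log\log L)/L$\\
$0.6$ & of order $(\log L)/L$\\ \hline
\end{tabular}
\medskip
\caption{The least excess cost of a blind rule}\label{tab}
\end{center}
\end{table}

\begin{thebibliography}{99}

\bibitem{A07} V. M. Abramov, Optimal control of a large dam, \emph{J. Appl. Probab.} 44 (2007), 249--258.

\bibitem{A09} V. M. Abramov, Optimal control of a large dam, taking into account the water costs, arXiv:0911.4228 (2009).

\bibitem{A18} V. M. Abramov, Optimal control of a large dam with compound Poisson input and costs depending on water levels, arXiv:1811.03445 (2018).

\bibitem{And} T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, \emph{Proc. Amer. Math. Soc.} 6 (1955), 170--176.

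\bibitem{AC} B. Andrews and J. Clutterbuck, Proof of the fundamental gap conjecture, \emph{J. Amer. Math. Soc.} 24 (2011), 899--916.

\bibitem{Ban} C. Bandle, \emph{Isoperimetric Inequalities and Applications}, Pitman, Boston, 1980.

\bibitem{BCS} A. Bensoussan, M. \c{C}akany{\i}ld{\i}r{\i}m and S. P. Sethi, Partially observed inventory systems: the case of zero-balance walk, \emph{SIAM J. Control Optim.} 46 (2007), 176--209.

\bibitem{CWY} P. Cao, X. Wang and D. Yao, Optimal drift rate control and two-sided impulse control for a Brownian system with the long-run average criterion, \emph{Adv. Appl. Probab.} 57 (2025), 271--304.

\bibitem{Fad} M. J. Faddy, Optimal control of finite dams: discrete (2-stage) output procedure, \emph{J. Appl. Probab.} 11 (1974), 111--121.

\bibitem{GM} X. Geng and G. Markowsky, Stochastic domination of exit times for random walks and Brownian motion with drift, arXiv:2408.00277 (2024).

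\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., Providence, 1968.

\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, Cambridge, 2017.

\bibitem{MO} M. H. Miller and D. Orr, A model of the demand for money by firms, \emph{Quart. J. Econom.} 80 (1966), 413--435.

\bibitem{PR} E. Pek\"oz and R. Righter, Increasing gambler's ruin duration and Brownian motion exit times, \emph{Stochastic Models} (2024).

\bibitem{Tak} L. Tak\'acs, \emph{Combinatorial Methods in the Theory of Stochastic Processes}, Wiley, New York, 1967.

\end{thebibliography}

\end{document}
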